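# OLDEST POINT OR WORST POINT: FAILURE AND GLOBAL CONVERGENCE OF LINE SEARCH WITH REGULAR INTERPOLATING FAMILIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Barzilai and Ben-Tal showed that the local rate of an interpolation line search is independent of the interpolating family. We prove a global counterpart for regular families. Apart from mild conditions, these are the smooth families whose interpolation equations are uniquely and nonsingularly solvable for strongly convex objectives. Each step descends along the interpolant from the best point, within a compact search interval, and repeated points are interpolated in the Hermite sense.

If the oldest point is deleted, every regular family fails on an open set of strongly convex objectives and an open set of starting points, however many points and derivatives it uses. If the worst point is deleted instead, every regular family using at least two points converges from every start, at the full R-rate, on every smooth strongly convex objective with an interior minimizer. We also construct regular convex families of every size, for direct and inverse interpolation, which need no search interval.

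**KEY WORDS:** Line search, nonpolynomial interpolation, inverse interpolation, global convergence, convergence rates.

## 1. INTRODUCTION

An interpolation line search minimizes a function $f$ of one variable by repeatedly minimizing a simpler function fitted to it. Fix integers $n\ge0$ and $s\ge1$ with $r=s(n+1)\ge3$, a family $\mathcal T$ of functions with $r$ parameters, and a compact search interval $J$.

A *window* $X$ is a list of $n+1$ points of $J$, called *nodes*. Let $t_1,\dots,t_r$ list each node $s$ times. The interpolant $T\in\mathcal T$ is determined by the divided difference equations

$$T[t_1,\dots,t_k]=f[t_1,\dots,t_k],\qquad k=1,\dots,r. \tag{1}$$

The *multiplicity* of a point is the number of times it occurs among the $t_k$. For distinct nodes, (1) matches $f,f',\dots,f^{(s-1)}$ at each node.

The nodes are ranked by their values of $f$, with ties going to the older node. Starting at the best node, we move in the direction in which $T$ decreases, and stop at the first solution of

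$$T'(x)=0, \tag{2}$$

or at the end of $J$ if that comes first. This is the new point. One old node is then deleted to make room for it. We compare two rules:

- **Algorithm O** deletes the oldest node.
- **Algorithm W** deletes the worst of the old nodes.

Both always admit the new point. Neither maintains a bracket or has a step length control or a fallback step.

Algorithm O is the scheme of Barzilai and Ben-Tal [1]. Extending Tamir's analysis of polynomials [14], they showed that its local rate is given by the positive root $p$ of

$$t^{n+1}-(s-1)t^n-s\sum_{j=0}^{n-1}t^j=0, \tag{3}$$

whatever the family. The local rate therefore gives no reason to prefer one family to another. In their experiments, however, several polynomial methods diverged and no rational method did. They also pointed out that bracketing can destroy the rate. This leaves two questions. Can a suitable family make Algorithm O globally convergent? If not, how much must be changed?

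Earlier negative results concern particular methods or different problems. Robinson [13] showed that quadratic fit can break down. Burdakov, Dai and Huang [3] and Mai and Johansson [8] gave strongly convex functions on which secant-type methods cycle. Like them, we use pieces of functions whose own minimizers lie in the wrong place. The theorems of Wasilkowski [15], McMullen [9], and Reinke, Schleicher and Stoll [12] concern zeros of complex polynomials, and do not apply to real convex minimization.

Positive results usually rely on brackets or safeguards; see Luenberger [7], Brent [2], Hager [5], and Moré and Thuente [10]. Hendrych et al. [6] prove convergence of the secant line search under additional conditions on the objective. Cassel [4] studies local rates of rational methods with long memory. Discarding the highest point is an old device, which appears, combined with other precautions, in Powell [11] and Brent [2]. We show that it suffices by itself.

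The paper is organized as follows. Section 2 defines regular families. In section 3 we prove that Algorithm O fails on an open set of strongly convex problems, for every regular family and all $n,s$. In section 4 we prove that for $n\ge1$, Algorithm W converges globally with R-rate at least $p$. This holds for every smooth unimodal function with a nondegenerate interior minimum at which the family is regular. Section 5 verifies regularity for the rational family of [1], a logarithmic family, and new convex families of every size. An example is given in section 6, and the limits of the results are discussed in section 7.

## 2. REGULAR FAMILIES

We use the norm of $C^{r+1}(J)$, and denote by $\mathcal C$ the open set of functions in this space with $f''>0$.

**Assumption 1.** The members $T(\cdot,c)$ of $\mathcal T$ are indexed by a smooth $r$-dimensional manifold. Each is defined on an open interval $D_c$. The set $\{(x,c):x\in D_c\}$ is open, and $T$ is $C^\infty$ on it. Each member tends to $+\infty$ at any finite endpoint of $D_c$. A member which is constant on a subinterval is constant.

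Such a family is *regular at* $f$ if, for every window $X$, equations (1) have exactly one solution $c$ with $X\subset D_c$, and their Jacobian with respect to $c$ is nonsingular there. The interpolant is denoted by $T_{f,X}$. The family is *regular* if it is regular at every $f\in\mathcal C$.

The polynomials of degree less than $r$ are regular at every $f\in C^{r+1}(J)$. Some solvability condition is clearly needed, since a globally convergent algorithm must be defined at every starting window.

**Theorem 1.** Let $\mathcal T$ be regular and $f\in\mathcal C$.

(i) If $g\to f$ and $Y\to X$, then $T_{g,Y}\to T_{f,X}$ with all derivatives, uniformly on compact subsets of the domain of $T_{f,X}$.

(ii) There are $h,K>0$ with the following property. For every window $X$ and every $g$ with $\|g-f\|\le h$, the function $T_{g,X}$ is defined within distance $h$ of the convex hull of $X$, and its derivatives of order at most $r+1$ are bounded there by $K$.

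If $\mathcal T$ is regular at a single $f\in C^{r+1}(J)$, both statements hold with $g=f$.

*Proof.* The left sides of (1) are smooth in $(c,X)$, and the right sides are continuous in $(f,X)$. By the implicit function theorem, (1) has a local solution which is smooth in $X$ and the right sides. By uniqueness, this solution is the interpolant. This proves (i). Statement (ii) follows by compactness of $J^{n+1}$. □

We also need the error relation of [1], in the form of an inequality. For a point $\alpha$, let $\Pi(X)$ be the product of the $r-1$ largest of the numbers $|t_k-\alpha|$.

**Theorem 2.** Let $\mathcal T$ be regular at $f$, and let $f'(\alpha)=0$, $f''(\alpha)>0$ at an interior point of $J$. There are $C,\delta_0>0$ such that, if all nodes are within $\delta_0$ of $\alpha$, the new point $y$ satisfies

$$|y-\alpha|\le C\,\Pi(X). \tag{4}$$

*Proof.* By Rolle's theorem, $T''=f''$ somewhere in the hull of $X$. For small $\delta_0$, Theorem 1 then gives $T''\ge f''(\alpha)/2$ on $U=[\alpha-\delta_0,\alpha+\delta_0]$. Differentiating

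$$(f-T)(x)=(f-T)[t_1,\dots,t_r,x]\prod_{k=1}^r(x-t_k)$$

at $\alpha$ gives $|T'(\alpha)|\le C_1\Pi(X)\le C_1\delta_0^{r-1}$, with $C_1$ independent of $X$ and of small $\delta_0$. Since $r\ge3$, for small $\delta_0$ the derivative $T'$ has a unique zero in $U$. It is the new point, and it satisfies (4). □

## 3. ALGORITHMS THAT DELETE THE OLDEST POINT

We construct an objective from two members of the family, joined by a sharp bend. The algorithm lands just to the right of the bend. It then fills its window with points just to the left, forgets the best point, and jumps far away.

Two preliminary observations are needed. The first concerns joining convex functions. Let $f_1$ and $f_2$ be $C^\infty$ with positive second derivatives, on intervals ending at $u$ and beginning at $w>u$ respectively. They can be joined into one $C^\infty$ function with positive second derivative if

$$f_1'(u)<\frac{f_2(w)-f_1(u)}{w-u}<f_2'(w). \tag{5}$$

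Indeed, the matching conditions prescribe the mass and center of mass of the second derivative on $[u,w]$. By (5), the mass is positive and the center lies in $(u,w)$. Take a positive smooth function of very small mass which continues $f_1''$ and $f_2''$, and add a bump supplying the remaining mass and moment.

The second observation deals with possible discontinuity of the step. For a regular family and $f\in\mathcal C$, call $y$ a *successor* of $(f,X)$ if it is a limit of new points generated by pairs $(f_k,X_k)\to(f,X)$. The actual new point is a successor.

Put $T=T_{f,X}$. By Theorem 1, there is a node $b$ of least value such that $T$ is nonincreasing from $b$ toward $y$, as far as $T$ is defined on that segment. Moreover, $T'(y)=0$ if $y$ is interior to $J$ and in the domain of $T$. For nodes interior to $J$, it follows that:

**(A)** If $T''>0$ on a compact interval containing the nodes, and $T'$ vanishes at an interior point $m$ of that interval, then $m$ is the only successor.

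**(B)** Suppose the least node value is attained only at the point $b$, that $T'(b)\ne0$, and that a node $u$ lies on the downhill side of $b$. Then every successor is a zero of $T'$ strictly between $b$ and $u$.

Both conclusions depend on $f$ only through its data on $X$.

We now state the first main result.

**Theorem 3.** Let $\mathcal T$ be regular, with any $n\ge0$, $s\ge1$ and $r\ge3$. There are a nonempty open set $\mathcal U\subset\mathcal C$, an interval $B\subset J$ of positive length, and $\rho>0$ with the following property. Every $f\in\mathcal U$ has a minimizer $\alpha$ interior to $J$, and for every starting window in $B$ the iterates of Algorithm O do not converge, and satisfy

$$|x_i-\alpha|\ge\rho\qquad\text{for all }i.$$

In particular, $\mathcal U$ contains polynomials.

*Proof.* We may assume that $0$ is interior to $J$. Let $Q$ and $P$ interpolate $x^2$ and $x^2-\sigma x$, respectively, on the window $(0,\dots,0)$. Choose $I=[-a,a]$ interior to $J$ with $Q''>0$ on $I$. By Theorem 1, we can fix $\sigma>0$ so small that $P''>0$ on $I$ and

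$$Q(0)=Q'(0)=P(0)=0,\qquad P'(0)=-\sigma,\qquad P'(L)=0$$

for some $L\in(0,a)$. Functions on $I$ with positive second derivative will be extended to $C^\infty$ members of $\mathcal C$ without comment.

*Step 1. Moving away from the left.* Put $q_0=L/2$. For $j=1,\dots,n$, use (5) to choose $\varphi_j\in\mathcal C$ equal to $P$ on $[-a,0]$ and to $Q$ on $[q_{j-1},a]$. Let $K_j$ be its constant in Theorem 1, and put

$$q_j=\min\{q_{j-1},\ \sigma/(3K_j)\}.$$

Choose $L'\in(q_0,L)$ such that $2K_j(L-L')\le Q(L)-Q(q_0)$ for all $j$. Fix a smooth $\beta$ which vanishes for $x\le L'$ and has $\beta(L)=1$. Put $Q_\tau=Q+\tau\beta$.

For all sufficiently small $|\tau|$ and $\delta>0$, the following holds for $j=1,\dots,n$.

**(I)** Suppose a window has nodes in $[-\delta,0]$ of total multiplicity at least two, with the data of $P$. Suppose its other nodes include $L$ and lie in $[q_{j-1},L]$, with the data of $Q_\tau$. Then its successors lie in $(q_j,L')$.

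To see this, note that the data are those of $\varphi_j+\tau\beta$, so that the bound $K_j$ applies. Take $\delta\le q_n$ with $P(-\delta)<Q(q_n)$. The best node $b$ is then the rightmost node in $[-\delta,0]$. By Rolle's theorem, $T'\le-\sigma$ somewhere in the hull of the left nodes. Hence

$$T'\le-\sigma+2K_jq_j<0\qquad\text{on }[b,q_j].$$

By (B), a successor $y$ lies in $(q_j,L)$. Also $T(y)\le T(b)<Q(q_0)$, whereas on $[L',L]$ we have

$$T\ge Q(L)-|\tau|-K_j(L-L')\ge Q(q_0).$$

Thus $y<L'$, which proves (I).

*Step 2. Choice of $B$.* If $s\ge2$, put $\tau=0$, $q=q_n$ and $B=[q,a]$.

If $s=1$, a single remaining left node carries no slope, and (I) does not apply. We use $\tau$ to keep the next two iterates on the right.

For $u\in[0,q_n]$ and $Z\in[q_n,L']^{n-1}$, interpolate $Q_\tau$ on the window $(u,L,Z)$. For small $\tau$ the interpolant has positive second derivative on $I$. Its minimizer $m(\tau,u,Z)$ in $I$ is a smooth function, and $m(0,u,Z)=0$.

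Let $V$ be the $\tau$-derivative of the interpolant at $\tau=0$, $u=0$. It is a linear combination of the functions $\partial T/\partial c_k$ at $Q$. It vanishes at $0$ and on $Z$, and $V(L)=1$. Since (1) is nonsingular for all windows in $I$, the function $V$ has at most $n$ zeros in $I$, counted with multiplicity. We have therefore listed all its zeros, and $V'(0)$ has sign $(-1)^{n-1}$. Consequently

$$(-1)^n\,\partial_\tau m(0,0,Z)=(-1)^{n-1}V'(0)/Q''(0)>0.$$

By compactness, we can fix $u_0\in(0,q_n)$, then a small $\tau$ of sign $(-1)^n$, and then $q>0$, such that

$$q<m(\tau,u,Z)<u_0\qquad\text{for all }u\in[0,u_0]\text{ and all }Z. \tag{6}$$

In this case put $B=[q,L']$.

In both cases $Q_\tau=Q$ on $B$. Fix a smooth $\chi$ equal to $1$ for $x\le q/2$ and to $0$ for $x\ge q$. Now fix $\delta\le q$ small enough for (I) and, when $s=1$, for the following statement.

**(II)** A window $(y,L,Z)$, with the value $P(y)$ at $y\in[-\delta,0]$ and the data of $Q_\tau$ elsewhere, has its successor in $(q,u_0)$.

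These data belong to $Q_\tau+(P(y)-Q(y))\chi$, which tends to $Q_\tau$ as $y\to0$. Thus (II) follows from (6), Theorem 1 and (A).

*Step 3. A small slope at the origin.* Put $g=Q_\tau+\varepsilon x\chi(x)$. On windows in $\{0\}\cup B$, the data of $g$ are those of $Q+\varepsilon x\chi$. Their interpolants tend uniformly to $Q$ in $C^2(I)$ as $\varepsilon\to0$.

Fix $\varepsilon>0$ so small that $g\in\mathcal C$, and that these interpolants satisfy $0<T''\le K_0'$ on $I$, for a constant $K_0'$, and have their minimizers in $(-\delta,\delta)$. If $0$ has multiplicity at least two, then $T'(0)=\varepsilon$. With $\eta_1=\varepsilon/K_0'$, statement (A) gives:

**(III)** A window in $\{0\}\cup B$ with the data of $g$, in which $0$ has multiplicity at least two, has its successor in $(-\delta,-\eta_1]$.

*Step 4. The bend.* Given $\eta_j$, use (5) to choose $\omega_j\in\mathcal C$ equal to $P$ on $[-a,-\eta_j]$ and to $g$ on $[0,a]$. Let $K_j'$ be its constant in Theorem 1, and put

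$$\eta_{j+1}=\min\{\eta_j,\ \varepsilon/K_j'\}.$$

**(IV)** Suppose a window carries the data of $\omega_j$ and contains $0$ with multiplicity at least two. Suppose its other nodes lie in $[-\delta,-\eta_j]\cup B$, at least one being negative. Then its successors lie in $(-\delta,-\eta_{j+1}]$.

Indeed, $0$ is the best node and $T'(0)=\varepsilon$. By (B), a successor $y$ is a zero of $T'$ between a negative node and $0$. Hence $K_j'|y|\ge\varepsilon$.

*Step 5. The orbit.* Take $f=\omega_{n+1}$ and $\eta=\eta_{n+1}$. The minimizer of $f$ lies in $(-\eta,0)$. Start with any window in $B$, and follow any sequence of successors, deleting the oldest node each time. We claim that the next points are

$$\begin{array}{ll}
0,\ y_1,\dots,y_{n+1},\ L,\ z_1,\dots,z_n &\quad\text{if }s\ge2,\\[2pt]
0,\ 0,\ y_1,\dots,y_n,\ L,\ z_1,\dots,z_{n-1},\ w_1,\ w_2&\quad\text{if }s=1,
\end{array} \tag{7}$$

where $y_j\in(-\delta,-\eta_j]$, $z_j\in(q_j,L')$ and $w_j\in(q,u_0)$.

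Let $s\ge2$. The first interpolant is $Q$, which gives $0$. Statements (III) and (IV) give $y_1,\dots,y_{n+1}$. The window now carries the data of $P$, which gives $L$. Statement (I) gives $z_1,\dots,z_n$.

Let $s=1$. The first two interpolants are $Q$, since $f(0)=Q(0)$. Statements (III) and (IV) give $y_1,\dots,y_n$. The window $(0,y_1,\dots,y_n)$ carries the data of $P$, since $f(0)=P(0)$, and gives $L$. Then (I) gives $z_1,\dots,z_{n-1}$, (II) gives $w_1$, and (6) gives $w_2$.

In both cases the last $n+1$ points of (7) lie in the interior of $B$, and no point lies in $(-\eta,0)$.

*Step 6. Perturbation of $f$.* Let $N$ be the length of (7). Choose $\rho\in(0,L/3)$ such that the minimizer of $f$ is more than $3\rho$ from both $-\eta$ and $0$. For all $\tilde f$ sufficiently close to $f$, and all starting windows in $B$, the next $N$ iterates have three properties:

- They stay more than $2\rho$ from the minimizer of $f$.
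- They include a point within $\rho$ of $0$ and a point within $\rho$ of $L$.
- They end with a window in $B$.

Otherwise, take counterexamples with $\tilde f\to f$, and pass to a subsequence along which the starting windows and all $N$ iterates converge. The limit is a sequence of successors for $f$ which contradicts Step 5.

Shrink the neighborhood of $f$ so that the minimizer moves by less than $\rho$. Applying the three properties repeatedly proves the theorem. □

*Remark.* It is suggested in [1] that one compute guesses from several families and choose among them. Theorem 3 remains true for any method of choosing among finitely many regular families which all contain the convex quadratics. Then $P$ and $Q$ are common to the families, the sign of $\tau$ is the same for each, and the constants can be chosen to serve them all.

## 4. ALGORITHMS THAT DELETE THE WORST POINT

Let $X_i$ be the window of Algorithm W whose newest node is $x_i$. After the first step, it consists of $x_i$ and the $n$ best earlier points. Write $T_i$ for its interpolant, $b_i$ for its best node, and $u_i$ for its second best node.

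**Assumption 2.** The function $f\in C^{r+1}(J)$ has an interior minimizer $\alpha$, and $(x-\alpha)f'(x)>0$ for $x\ne\alpha$. The family $\mathcal T$ is regular at $f$, and $n\ge1$.

**Theorem 4.** Under Assumption 2, Algorithm W satisfies $b_i\to\alpha$ for every starting window.

*Proof.* If $x_{i+1}\ne b_i$, then $T_i$ decreases strictly from $b_i$ to $x_{i+1}$. Thus *a step never reaches or passes another node*.

Suppose that $v=\lim f(b_i)>f(\alpha)$. The interval $G=\{x\in J:f(x)<v\}$ then contains no iterate, and $|f'|\ge\gamma>0$ on $J\setminus G$. The level set $f^{-1}(v)$ has at most two points.

Call step $i$ *informed* if $s\ge2$, or if another node is within distance $h_0$ of $b_i$. For small fixed $h_0$, Rolle's theorem and Theorem 1 give

$$|T_i'(b_i)-f'(b_i)|\le\gamma/2$$

at every informed step. Since $T_i''$ is uniformly bounded near $b_i$, there are $h_1,\Delta>0$ such that an informed step heads toward $\alpha$ and satisfies

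$$|x_{i+1}-b_i|\ge h_1,\qquad T_i(x_{i+1})\le f(b_i)-\Delta. \tag{8}$$

We first show that, for some $\mu>0$,

$$\operatorname{dist}(x_{i+1},X_i)\ge\mu\qquad\text{for all large }i. \tag{9}$$

Otherwise, along a subsequence, $X_i\to X$, $b_i\to b$, $u_i\to u$ and $x_{i+1}\to y$, where $y$ is a node of $X$. Put $T=T_{f,X}$.

Suppose $y\ne b$. Then $T$ is nonincreasing from $b$ to $y$, while $T(y)=f(y)\ge v=T(b)$. By Assumption 1, $T\equiv v$, so all nodes of $X$ lie in $f^{-1}(v)$. Since $r\ge3$, one of them has multiplicity at least two. Then $f'$ vanishes there, which is impossible.

Suppose $y=b$. By (8), the steps of the subsequence are eventually uninformed. Hence $s=1$, $n\ge2$ and $u\ne b$. The whole sequence $f(u_i)$ is nonincreasing, and

$$f(u_{i+1})\le\max\{f(b_i),f(x_{i+1})\}.$$

Thus $f(u)=v$, and $b,u$ are the two ends of $G$.

The next window contains $b_i$, $x_{i+1}$ and $u_i$, and step $i+1$ is informed. It starts near $b$ and heads toward $u_i$. By (8), it travels at least $h_1$, and stops at least $\Delta/K$ short of $u_i$. For large $i$ it therefore ends in $G$. This contradiction proves (9).

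We next show that

$$x_{i+2}\text{ lies between }b_i\text{ and }x_{i+1}\qquad\text{for all large }i. \tag{10}$$

Let $s\ge2$. For large $i$, the points $b_i$ and $x_{i+1}$ are on opposite sides of $\alpha$, since otherwise $f(x_{i+1})\le f(b_i)-\gamma h_1<v$. The next step starts at one of them and heads toward the other. This gives (10).

Let $s=1$, so that $n\ge2$. The best node changes only finitely often. Otherwise $f(u_i)\to v$, and the times at which $b_i$ and $u_i$ were generated tend to infinity. At a late change, the three points $b_i,u_i,x_{i+1}$ would be pairwise $\mu$-separated by (9), and yet arbitrarily close to $f^{-1}(v)$. Thus $b_i=b$ for all large $i$.

Both $b$ and $u_i$ belong to the windows of steps $i$ and $i+1$. If $u_i=b$, both steps are informed and have the same direction.

If $u_i\ne b$ and $i$ is large, neither step heads toward $u_i$. Indeed, such a step would end at a point $x\notin G$ between $b$ and $u_i$, at distance at least $\mu$ from both. This would give

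$$f(b)\le f(x)\le f(u_i)-\gamma\mu<\lim_k f(u_k),$$

although the following window contains both $b$ and $x$. The two steps therefore have the same direction in this case too, and (10) follows.

Since $b_{i+1}$ is either $b_i$ or $x_{i+1}$, relations (9) and (10) imply

$$|x_{i+2}-b_{i+1}|\le|x_{i+1}-b_i|-\mu$$

for all large $i$. This is impossible. Hence $v=f(\alpha)$ and $b_i\to\alpha$. □

Our second main result shows that this global convergence costs nothing in the rate.

**Theorem 5.** Let Assumption 2 hold, and let $f''(\alpha)>0$. From every starting window, Algorithm W either reaches $\alpha$ exactly, or generates a sequence satisfying

$$|x_i-\alpha|\le A\,\theta^{p^i}$$

for some $A>0$ and $\theta\in(0,1)$. Here $p$ is the positive root of (3).

*Proof.* Suppose no node equals $\alpha$. By Theorem 4, the best node changes infinitely often. Immediately after a change, the window consists of the $n+1$ best points so far. These windows tend to $(\alpha,\dots,\alpha)$. Near $\alpha$, inequality (4) shows that the largest error in the window cannot increase. Hence $x_i\to\alpha$.

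Near $\alpha$, the inequality $f(x)\le f(x')$ implies $|x-\alpha|\le2|x'-\alpha|$. The $n$ best points preceding $x_i$ can therefore be paired with $x_{i-1},\dots,x_{i-n}$ so that each has at most twice the error of its partner. By (4), for large $i$,

$$|x_{i+1}-\alpha|\le2^{r-1}C\,\Pi(x_i,\dots,x_{i-n}).$$

Put $E_i=(2^{r-1}C)^{1/(r-2)}|x_i-\alpha|$. Then $E_{i+1}$ is at most the product of the $r-1$ largest of the numbers $E_i,\dots,E_{i-n}$, each taken $s$ times.

Choose $\theta<1$ such that $E_j\le\theta^{p^j}$ for $n+1$ consecutive large indices. Since $r\ge3$ we have $p>1$, and (3) gives

$$(s-1)p^i+s\sum_{j=1}^np^{i-j}=p^{i+1}.$$

The bound therefore persists by induction. □

## 5. CLASSES OF CONVEX INTERPOLATING FUNCTIONS

Consider the families defined by

$$T''(x)=\psi(\pi(x)),\qquad \pi\text{ a polynomial of degree at most }r-3. \tag{11}$$

Local parameters are the coefficients of $\pi$ and the values of $T,T'$ at one point of the domain.

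**Theorem 6.** The family (11) is regular on every compact interval in each of the following cases:

(a) $r\ge3$ is arbitrary, and $\psi$ is a smooth map of $\mathbb R$ onto $(0,\infty)$ with $\psi'>0$.

(b) $r=4$, $\psi(u)=u^{-\kappa}$ with $\kappa\ge2$, and $T$ is defined where $\pi>0$.

In (b), the choice $\kappa=3$ gives the convex branches of $ax+b+c/(x-d)$, the rational family of [1]. The choice $\kappa=2$ gives the convex branches of $ax+b+c\log|x-d|$, considered by Wright [16]. Both families also contain the convex quadratics, obtained when $\pi$ is constant.

*Proof.* Assumption 1 is immediate.

If two members agree at $r$ points, counted with multiplicity, Rolle's theorem shows that their polynomials $\pi$ agree at $r-2$ points. These polynomials are therefore equal, and so are the members. Likewise, a first variation of $T$ has second derivative $\psi'(\pi)\dot\pi$, with $\deg\dot\pi\le r-3$. It vanishes identically if it has $r$ zeros. This proves uniqueness and nonsingularity.

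For existence, fix $X$ and put $f_\lambda=(1-\lambda)x^2+\lambda f$. The set of $\lambda\in[0,1]$ for which (1) is solvable contains $0$, and is open by nonsingularity. We show that it is closed.

By Rolle's theorem, $\pi$ interpolates $\psi^{-1}(f_\lambda'')$ at $r-2$ points in the hull of $X$. Its Newton form shows that $\pi$ is bounded independently of $\lambda$. Also, $T$ and $T'$ agree with $f_\lambda$ and $f_\lambda'$, respectively, somewhere in the hull. In case (a), all parameters are thus bounded, and closedness follows.

In case (b) we must also keep $\pi$ away from zero on the hull. Order the nodes as $t_1\le\dots\le t_4$. Rolle's theorem gives $t_1\le\zeta\le\xi\le t_4$ with

$$T'(\zeta)=f_\lambda'(\zeta),\qquad T''(\xi)=f_\lambda''(\xi).$$

Suppose $\pi(t_4)\to0$ along a sequence. Since $\pi(\xi)$ is bounded away from zero, $t_1<t_4$ and the linear function $\pi$ is eventually decreasing. Hence $T''$ is bounded on $[t_1,\xi]$, and $T'(t_1)$ is bounded. It follows that

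$$\int_{t_1}^{t_4}(t_4-x)\,\pi(x)^{-\kappa}\,dx=T(t_4)-T(t_1)-(t_4-t_1)T'(t_1)$$

is bounded. But the integral tends to infinity, because $\kappa\ge2$ and the slope of $\pi$ is bounded. The endpoint $t_1$ is treated symmetrically. □

In case (a), the choice

$$\psi(u)=\exp(\operatorname{arsinh}(\operatorname{arsinh}u)) \tag{12}$$

is particularly convenient. Since $\psi(u)\sim1/(2\log|u|)$ as $u\to-\infty$, every $T'$ maps $\mathbb R$ increasingly onto $\mathbb R$. Equation (2) then always has exactly one solution.

For $s\ge2$ we may also use inverse interpolation, as introduced in [1]. Here $T$ interpolates the convex conjugate $f^*$ at the points $f'(x_j)$, using

$$f^*(f'(x))=xf'(x)-f(x),\qquad (f^*)'=(f')^{-1}.$$

The new point is $T'(0)$.

**Theorem 7.** Let $f\in C^{r+1}(\mathbb R)$ have $f''>0$ and a minimizer $\alpha$, and let $n\ge1$. Run Algorithm W with the family (11), (12), without a search interval. Then the conclusion of Theorem 5 holds for every starting window in $\mathbb R$. For $s\ge2$, the same is true of inverse interpolation with this family.

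*Proof.* It suffices to bound the iterates and apply Theorem 5 on a larger interval.

All retained nodes lie in the compact sublevel set $S$ determined by the worst starting node. By continuity, windows in $S$ produce new points in a compact interval $S'\supset S$. We claim that if $x_{i+1}\notin S$, then $x_{i+2}$ lies in the hull of $X_{i+1}$.

In this case $b_{i+1}=b_i$, and we may suppose $x_{i+1}>b_i$. If $b_i$ has multiplicity at least two among the retained nodes, the next step again heads toward $x_{i+1}$. Otherwise there is a retained node $u\ne b_i$. It lies in $S$ and was not passed by the last step, so $u<b_i$. The best node then has nodes on both sides. This proves the claim, and by induction all iterates lie in $S'$.

For inverse interpolation, conjugation preserves contact of multiplicity at least two. The procedure is therefore direct interpolation of $f$ by the conjugates $T^*$. These are smooth on $\mathbb R$, have positive second derivatives, and attain their minima at $T'(0)$. Existence and uniqueness carry over from Theorem 6. So does nonsingularity, since

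$$\partial_cT^*(x)=-\partial_cT(y),\qquad y=(T^*)'(x),$$

and $x\mapsto y$ is a diffeomorphism. The preceding argument now applies. □

## 6. A NUMERICAL EXAMPLE

We illustrate Theorem 3 with the two-point rational method of [1], for which $n=1$ and $s=2$. For nodes $u,w$, put

$$a_1=f[u,u,w],\qquad a_2=f[u,w,w],\qquad k=\frac{a_1/a_2-1}{w-u}.$$

When the convex branch of the interpolant has a minimizer, it is

$$u+\frac1k\left[\left(1+\frac{k\,a_2f'(u)}{a_1^2}\right)^{-1/2}-1\right],$$

interpreted as a limit if $k=0$.

By (5), there is a smooth strongly convex $f$ with $f(0)=0$, $f'(0)=0.04$ and

$$f(x)=x^2-2x\quad(x\le-10^{-6}),\qquad f(x)=x^2\quad(x\ge0.1).$$

Table 6.1 gives the rounded iterates of Algorithm O on $J=[-2,2]$.

TABLE 6.1

| Older node | Newer node | New point |
|---|---|---|
| $1$ | $0.1708$ | $0$ |
| $0.1708$ | $0$ | $-0.0367$ |
| $0$ | $-0.0367$ | $-6.3\times10^{-6}$ |
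| $-0.0367$ | $-6.3\times10^{-6}$ | $1$ |
| $-6.3\times10^{-6}$ | $1$ | $0.1708$ |

Algorithm W takes the same first three steps. It then keeps $0$ and deletes $-0.0367$, and it converges by Theorem 5.

## 7. CONCLUDING REMARKS

Among regular families, global convergence on smooth strongly convex functions is independent of the family, just as the local rate is. No choice of family, window length or number of derivatives repairs Algorithm O. Changing the deletion rule repairs it whenever $n\ge1$. For $n=0$ the two algorithms coincide, so two points are necessary as well as sufficient. This gives a global reason for the preference for two-point methods expressed in [1].

The results have limits. The objectives constructed in Theorem 3 may be badly conditioned, and the orbit may pass close to the minimizer before being thrown away from it. Theorems 5 and 7 do not bound the number of steps preceding the superlinear phase, and the choice of family may well matter there. We make no claim for families which are not regular.

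Finally, when $s=1$, a repeated node calls for a derivative in (1). This is the coincidence studied by Robinson [13]. An implementation which stops at such a node also fails in Theorem 3, but the positive results require the derivative to be supplied. For $s\ge2$, a step can repeat a node only at a solution.
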